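\documentclass[a4paper,11pt]{article}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{a4wide}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Div}[2]{D(#1\,\|\,#2)}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\All}{\mathsf{All}}
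\newcommand{\Ot}{\widetilde{O}}
\newcommand{\algo}{\textsc{Sieve}}
\newcommand{\probe}{\textsc{Probe}}
\newcommand{\collect}{\textsc{Collect}}

\title{\textbf{Optimal Quantum Query Complexity for\\ Halfspace Learning and Linear Programming}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to logarithmic factors, how many quantum queries are needed to train a linear classifier to high precision on $n$ examples in dimension $d\le n$. The same question arises for linear programs with $n$ constraints and $d$ variables. The best known algorithms use $\Ot(d\sqrt n\log(1/\varepsilon))$ queries to the examples, whereas the known lower bound is $\Omega(\sqrt{nd})$. We close this gap with an algorithm that uses $\Ot(\sqrt{nd}\,\log(1/\varepsilon))$ queries. The guarantee holds, more generally, for minimizing the maximum of $n$ convex Lipschitz losses, and it is also optimal when examples are read one coordinate at a time. The algorithm samples violated constraints when they are numerous and collects all of them when they are few. Its analysis rests on a new potential, built from inscribed ellipsoids at several scales, which increases in proportion to the depth of a violation.
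\end{abstract}

\section{Introduction}
We consider the task of fitting a model with few parameters to a large training set, in such a way that every example is fit well. Formally, each of $n$ examples determines a convex loss $f_i\colon\R^d\to\R$, and we look for an $\varepsilon$-approximate solution of
\begin{equation}\label{eq:problem}
\min_{\|w\|\le 1}\ \max_{i\in[n]} f_i(w).
\end{equation}
The central case is $f_i(w)=-y_i\ip{\phi_i}{w}$, with feature vectors $\phi_i$ and labels $y_i\in\{\pm1\}$. Then \eqref{eq:problem} asks for a halfspace of maximum margin. Linear programming, $\ell_\infty$ regression, and the minimum enclosing ball problem are further special cases.

A single example can change the solution, so a classical algorithm must read $\Omega(n)$ examples. Quantum algorithms can do better. The quantum perceptron of \citet{KWS16} separates data of margin $\gamma$ with $\Ot(\sqrt n/\gamma^2)$ queries. Related results are known for margin maximization \citep{LCW19}, matrix games \citep{vAG19,BGJST23}, and general convex losses \citep{WZL24}. All of these bounds grow polynomially with $1/\gamma$ or $1/\varepsilon$. They give no advantage when the margin is small or when high precision is required.

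A second line of research achieves logarithmic dependence on the precision, at the price of a polynomial dependence on $d$. \citet{AG23} develop a quantum interior point method with run time $\sqrt n\cdot\mathrm{poly}(d,\log n,\log(1/\varepsilon))$. \citet{OV25} solve linear programs exactly with $\Ot(d^3\sqrt n)$ queries, using a quantum version of the algorithm of \citet{Cla95}. The smallest known query count comes from a cutting-plane method in which Grover search finds each violated constraint. It equals $\Ot(d\sqrt n\log(1/\varepsilon))$ (see \citet{AG23}, and \citet{SRDK25} for perceptron learning). The known lower bound is only $\Omega(\sqrt{nd})$ \citep{vAGGdW20,AG23}. The gap matters: the upper bound beats reading the whole input only if $n\gg d^2$, while the lower bound permits a speed-up as soon as $n\gg d$. This leaves the following question: \emph{Can a quantum algorithm train a linear classifier, or solve a linear program, to high precision with about $\sqrt{nd}$ queries?}

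\paragraph{Our Contribution.} We answer this question in the affirmative, for all problems of the form \eqref{eq:problem}.

\begin{theorem}[informal]
There is a quantum algorithm that solves \eqref{eq:problem} to additive error $\varepsilon$ with
\[
\Ot\big(\sqrt{nd}\,\log(1/\varepsilon)\big)
\]
queries to the examples. In particular, it finds a halfspace consistent with $n$ examples of margin $\gamma$ with $\Ot(\sqrt{nd}\log(1/\gamma))$ queries. Up to logarithmic factors, the dependence on $n$ and $d$ is optimal.
\end{theorem}

This improves on the best bound known to us by a factor of order $\sqrt d$. If a query reveals only one coordinate of an example, the algorithm uses $\Ot(d^{3/2}\sqrt n\log(1/\varepsilon))$ queries, which is optimal as well. Our results concern query complexity, and we make no claim about the optimal gate count.

\paragraph{Technical Overview.} Quantum search is cheap in two situations. If $m$ out of $n$ items are marked, then one of them can be found with $O(\sqrt{n/m})$ queries, and all of them can be found with $O(\sqrt{nm})$ queries. A cutting-plane method exploits neither fact, because it may meet its $d$ relevant constraints one at a time. We overcome this obstacle in two steps.

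The first step is to use two measures of progress. When many examples are violated, we find one of them cheaply, and a potential function increases. When few are violated, we collect all of them, and we thereby capture part of the weight of a fixed optimal dual solution. This is a quantitative form of the observation of \citet{Cla95} that the set of violators meets the optimal basis. The difficulty is that violations have different depths. If the relevant violations have size $2^\ell$, then a collection captures only about a $2^{-\ell}$ fraction of the dual weight. We then need about $2^\ell$ collections, so each can involve only about $d/4^\ell$ examples. A search above this threshold costs $2^\ell\sqrt{n/d}$ queries, and so we can afford only $d/2^\ell$ such searches.

The second step is therefore to design a potential of range $O(d)$ that increases by about $2^\ell$ after a violation of size $2^\ell$. The usual guarantee for a cutting-plane method, such as the method of inscribed ellipsoids \citep{TKE88}, is a constant increase per cut. We place one inscribed ellipsoid at each point $\bar z+2^{-j}(z_0-\bar z)$, where $\bar z$ is a known feasible point and $z_0$ is the current candidate. The $j$-th log-volume receives a weight of about $2^j$. A violation of size $2^\ell$ cuts the $\ell$-th ellipsoid, which gives the desired increase. The range of the potential stays $O(d)$, because the ellipsoids with large weight are close to $\bar z$. The formal statement is Theorem~\ref{thm:upper}, and its proof is in Appendices~\ref{app:normal} and~\ref{app:reduction}.

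\section{Preliminaries}
\emph{Notation.} We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The notation $\Ot$ hides factors that are polylogarithmic in the argument. A \emph{row} is a pair $r=(a_r,b_r)$ with $a_r\in\R^d\setminus\{0\}$ and $b_r\in\R$. Its \emph{slack} at a point $x$ is $s_r(x)=b_r-\ip{a_r}{x}$. The \emph{cube rows} are the $2d$ rows $(\pm e_k,1)$.

\subsection{Problem Formulation}\label{sec:formulation}
In \eqref{eq:problem} we assume that each $f_i$ is convex and $1$-Lipschitz, and that $|f_i(0)|\le1$. The algorithm works with the following normal form, to which we reduce \eqref{eq:problem} in Appendix~\ref{app:reduction}.

\begin{definition}[Normal form]\label{def:normal}
Each example $i\in[n]$ determines a finite set of rows, and each of these rows satisfies $\|a_r\|\le2b_r$. A point $x\in[-1,1]^d$ is \emph{feasible} if $s_r(x)\ge0$ for all rows of all examples. Given $c\in\R^d$ with $\|c\|_1\le1$, the goal is to minimize $\ip cx$ over feasible points. We denote the minimum by $\OPT$.
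\end{definition}

An \emph{ellipsoid} is a pair $E=(z,B)$, with $B$ symmetric and positive definite. It stands for the set $\{z+Bu:\|u\|\le1\}$. For a row $r$, we put $s_r(E)=s_r(z)$ and $\sigma_r(E)=\|Ba_r\|$. A \emph{constraint} is a pair $\alpha=(r,\theta)$ of a row and a \emph{tolerance} $\theta\in[1,4]$. We say that $E$ \emph{satisfies} $\alpha$ if
\[
\sigma_r(E)\le\theta\,s_r(E).
\]
Geometrically, $E$ lies in the halfspace of $r$ after it is shrunk by a factor $\theta$ about its center. In particular, $s_r(E)>0$. We write $a_\alpha,s_\alpha,\sigma_\alpha,\theta_\alpha$ for the data of $\alpha$. Families of constraints may contain repetitions. The next definition is a version of the optimality conditions of \citet{John48}.

\begin{definition}[Certificates]\label{def:certificate}
Let $E=(z,B)$ satisfy a finite family $\C$ of constraints, and put $v_\alpha=Ba_\alpha/\|Ba_\alpha\|$. A \emph{certificate} for $E$ in $\C$ is a family of weights $p_\alpha\ge0$, supported on constraints with $\sigma_\alpha(E)=\theta_\alpha s_\alpha(E)$, such that $\sum_{\alpha\in\C}p_\alpha v_\alpha v_\alpha^{\top}=I$. Its \emph{force} $g$, and the \emph{divergence} of an ellipsoid $E'=(z',B')$ from $E$, are
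\[
g=\sum_{\alpha\in\C}\frac{p_\alpha a_\alpha}{s_\alpha(E)},
\qquad
\Div{E'}{E}=\ln\frac{\det B}{\det B'}-\ip{g}{z'-z}.
\]
\end{definition}
Taking traces shows that $\sum_\alpha p_\alpha=d$.

\subsection{Embedding Learning Problems via Maximum Losses}\label{sec:embedding}
\paragraph{Linear classification.} Suppose that $\|\phi_i\|\le1$ for all $i$. The data have \emph{margin} at least $\gamma$ if some unit vector $w$ satisfies $y_i\ip{\phi_i}{w}\ge\gamma$ for all $i$. For $f_i(w)=-y_i\ip{\phi_i}{w}$ and $\varepsilon<\gamma$, an $\varepsilon$-approximate solution of \eqref{eq:problem} has margin at least $\gamma-\varepsilon$.

\paragraph{Linear programming.} Consider a feasible program $\min\{\ip cw:\|w\|\le1,\ \ip{a_i}{w}\le b_i\ \forall i\}$ with $\|c\|,\|a_i\|,|b_i|\le1$. Each inequality is one example, and $c$ is known. An \emph{$\varepsilon$-solution} is a point of the unit ball that violates each inequality by at most $\varepsilon$, and whose cost exceeds the optimum by at most $\varepsilon$.

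\paragraph{Regression and enclosing balls.} For $\|\phi_i\|,|y_i|\le1$, the losses $|\ip{\phi_i}{w}-y_i|$ give $\ell_\infty$ regression over the unit ball. The losses $\|w-\phi_i\|$ give the minimum enclosing ball.

\subsection{The Computational Model}\label{sec:model}
Example $i$ is a bit string $\xi_i$, which determines its loss, or its rows, in a known way. An \emph{example query} applies the unitary $|i,u\rangle\mapsto|i,u\oplus\xi_i\rangle$. For linear programs, this is the row-query model of \citet{AG23}. If the examples are vectors with $O(d)$ coordinates, an \emph{entry query} returns one coordinate of one example. Operations other than queries are free.

Let $\V\subseteq[n]$ be a set whose membership is a known function of $\xi_i$. Membership can be tested coherently with two example queries. We use two standard sub-routines, and the rest of the algorithm is classical.

\begin{proposition}[\citet{BBHT98,BCWZ99}]\label{prop:search}
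Let $m\ge1$ be an integer and let $\eta\in(0,1/2]$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item The routine $\probe(\V,m)$ uses $O(\lceil\sqrt{n/m}\,\rceil\log(1/\eta))$ queries and returns an element of $\V$ or ``none''. If $|\V|\ge m$, it returns ``none'' with probability at most $\eta$.
\item The routine $\collect(\V,m)$ uses $O(\sqrt{nm})$ queries. If $|\V|\le m$, it returns $\V$ with certainty.
\end{enumerate}
\end{proposition}
These bounds include the cost of reading the returned examples.

\section{Algorithmic Overview}\label{sec:algorithm}
Algorithm~\ref{alg} describes our method, called \algo{}. It runs in \emph{phases}, each of which halves the bound on the optimization error. A phase consists of \emph{stages} $h=J,J-1,\dots,0$. We use the parameters
\begin{gather*}
J=\lceil\log_4 d\rceil+4,\qquad \delta=\frac1{3J},\qquad \theta_h=e^{(J+1-h)\delta}\quad(0\le h\le J+1),\\
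L=\lceil\log_2(3/\varepsilon)\rceil,\qquad K=10J2^J\lceil\log_2(20L(J+1))\rceil .
\end{gather*}
Note that $16\sqrt d\le2^J\le32\sqrt d$, that $\theta_{J+1}=1$, and that $e^{\delta}\theta_0\le2$.

\begin{algorithm}[t]
\caption{\algo{}}\label{alg}
let the anchor be $(0,I)$, with the cube rows at tolerance $1$, weights $1/2$, and $t\gets d$\;
\For{$L$ phases}{
  $\W\gets\emptyset$\;
  \For{$h=J,J-1,\dots,0$}{
    \For{$K$ iterations}{
      $\ell\gets0$\;
      \While{$\ell\le h$}{
        \lIf{$\probe(\V_\ell,4^{h-\ell})$ returns $i$}{$\W\gets\W\cup\{(i,\theta_h)\}$ and $\ell\gets0$}
        \lElse{$\ell\gets\ell+1$}
      }
      draw $k\in\{0,\dots,h\}$ with $\mathbb P(k\le\ell)=2^{\ell-h}$ for $0\le\ell\le h$\;
      $\W\gets\W\cup\{(i,\theta_h):i\in\collect(\V_k,4^{h-k})\}$\label{line:sweep}\;
    }
  }
  let the anchor be the ellipsoid $E_0$ of $X(\W)$, with $\C_0(\W)$ and its certificate\;
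  $t\gets2t$\;
}
\textbf{return} the center of the anchor\;
\end{algorithm}

\paragraph{Anchors.} Between phases the algorithm stores one certified ellipsoid. Its center plays the role of a point on the central path of an interior point method.

\begin{definition}[Anchor]\label{def:anchor}
An \emph{anchor} with parameter $t>0$ consists of an ellipsoid $\bar E=(\bar z,\bar B)$, a family $\bar\C$ of constraints that it satisfies, and a certificate with force $\lambda$, such that the following hold.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt,topsep=0pt]
\item The family $\bar\C$ contains the cube rows at tolerance $1$. Its other rows are rows of examples.
\item The ellipsoid $\bar E$ satisfies $(r,2)$ for every row $r$ of every example.
\item Every point $x$ with nonnegative slack in all rows of $\bar\C$ satisfies
\[
\ip{tc+\lambda}{\bar z-x}\le2d+\tfrac t3\,\chi(x),\qquad\text{where }\chi(x)=(\ip cx-\OPT)_+ .
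\]
\end{enumerate}
\end{definition}

\paragraph{The multi-scale program.} Fix an anchor with parameter $t$. The \emph{working set} $\W$ consists of pairs $(i,\theta)$, with $i\in[n]$ and $\theta\in[1,2]$. For the \emph{scales} $j=0,\dots,J$, define
\[
\kappa_0=1,\quad\omega_0=1,\qquad\text{and}\qquad\kappa_j=2,\quad\omega_j=\frac{2^j}{2J}\quad(j\ge1).
\]
The family $\C_j(\W)$ consists of $\bar\C$, together with the constraints $(r,\kappa_j\theta)$ for all $(i,\theta)\in\W$ and all rows $r$ of example $i$. A \emph{configuration} is a tuple $X=(E_0,\dots,E_J)$ of ellipsoids $E_j=(z_j,B_j)$ with centers
\[
z_j=\bar z+2^{-j}(z_0-\bar z).
\]
We consider the convex program
\begin{equation}\label{eq:program}
\begin{aligned}
&\text{minimize}&&\Phi(X)=\ip{2tc+\lambda}{z_0-\bar z}+\sum_{j=0}^J\omega_j\,\Div{E_j}{\bar E}\\
&\text{subject to}&&E_j\text{ satisfies }\C_j(\W)\quad\text{for }j=0,\dots,J.
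\end{aligned}
\end{equation}
Its value is denoted by $\val(\W)$, and $X(\W)$ is an optimal solution chosen by a fixed rule. By Lemma~\ref{lem:kkt}, this solution exists and each of its ellipsoids has a certificate. The program involves only examples that were already read, so solving it costs no queries.

\paragraph{Violators and their depth.} Let $(E_0,\dots,E_J)=X(\W)$. In stage $h$, example $i$ \emph{violates scale $j$} if one of its rows $r$ has
\[
\sigma_r(E_j)>e^{\delta/4}\kappa_j\theta_h\,s_r(E_j).
\]
An example that violates some scale is a \emph{violator}, and its \emph{depth} $\ell(i)$ is the largest scale that it violates. The set $\V_\ell$ contains the violators of depth at least $\ell$. These sets always refer to the current $\W$.

\paragraph{Thinning and sweeping.} The While-loop \emph{thins} the violators until $|\V_\ell|<4^{h-\ell}$ for all $\ell\le h$. It always tries the cheapest probes first. Line~\ref{line:sweep} then \emph{sweeps} up all violators beyond a random depth. Small sweeps are frequent and large sweeps are rare. Similar dyadic trade-offs appear in the lazy updates of interior point methods \citep{CLS19}. Alternating between sampling and filtering a pool of candidates is also familiar from parallel submodular maximization \citep{BRS19}.

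\section{Query Guarantees}\label{sec:guarantees}
We first state the guarantee of Algorithm~\ref{alg} on problems in normal form. For $\varepsilon\in(0,1)$, put
\[
Q(n,d,\varepsilon)=\sqrt{nd}\;\log_2(2/\varepsilon)\;\log_2^6\!\big(2d\log_2(2/\varepsilon)\big).
\]

\begin{theorem}\label{thm:normal}
For every problem in normal form and every $\varepsilon\in(0,1)$, a quantum algorithm with $O(Q(n,d,\varepsilon))$ example queries finds, with probability at least $2/3$, a feasible point $x$ such that $\ip cx\le\OPT+\varepsilon$.
\end{theorem}

The proof is given in Appendix~\ref{app:normal}. The bound does not depend on the number of rows per example. We can therefore replace each convex loss by finitely many tangent planes, which leads to our main result.

\begin{theorem}\label{thm:upper}
Let $f_1,\dots,f_n\colon\R^d\to\R$ be convex and $1$-Lipschitz, with $|f_i(0)|\le1$. For every $\varepsilon\in(0,1)$, a quantum algorithm with $O(Q(n,d,\varepsilon))$ example queries solves \eqref{eq:problem} to additive error $\varepsilon$ with probability at least $2/3$.
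\end{theorem}

\begin{corollary}\label{cor:applications}
With probability at least $2/3$, one can find a halfspace consistent with data of margin at least $\gamma$ using $\Ot(\sqrt{nd}\log(2/\gamma))$ example queries. Likewise, one can find an $\varepsilon$-solution of a linear program using $\Ot(\sqrt{nd}\log(2/\varepsilon))$ example queries. With entry queries, both bounds are multiplied by $O(d)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:reduction}. They match the lower bounds for linear programs of \citet{vAGGdW20} and \citet{AG23}. For completeness, we record a version of these bounds for linear classification.

\begin{theorem}\label{thm:lower}
Let $d\ge5$ and $n\ge2d$. Suppose that a quantum algorithm, given data of margin at least $1/(2d^2)$, outputs with probability at least $2/3$ a vector $w$ such that $y_i\ip{\phi_i}{w}>0$ for all $i$. Then it makes $\Omega(d^{3/2}\sqrt n)$ entry queries. With example queries, it makes $\Omega(\sqrt{nd})$ queries.
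\end{theorem}

The proof is in Appendix~\ref{app:lower}. Hence, for margins between $1/\mathrm{poly}(n)$ and $1/(2d^2)$, finding a consistent halfspace takes $\widetilde\Theta(\sqrt{nd})$ example queries and $\widetilde\Theta(d^{3/2}\sqrt n)$ entry queries.

\section{Conclusion}
We have shown that about $\sqrt{nd}$ quantum queries suffice to train a linear classifier, solve a linear program, or minimize a maximum of convex losses to high precision. Up to logarithmic factors, this is the cost of listing $d$ marked items out of $n$. Finding the support vectors is thus no harder than it would be if they were marked in advance.

Two questions remain open. The first is the exact dependence on $\log(1/\varepsilon)$. The second is the optimal run time. When each example has a bounded number of rows, \eqref{eq:program} is a determinant maximization program of size polynomial in $d$ and $\log(1/\varepsilon)$. We treat these programs as solved exactly, as the query model permits, and we have not analyzed a finite-precision implementation.

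\newpage
\appendix
\noindent{\LARGE\textbf{Appendix}}

\section{Proof of Theorem~\ref{thm:normal}}\label{app:normal}
Appendix~\ref{app:prelim} collects properties of certificates and of program \eqref{eq:program}. In Appendix~\ref{app:phase} we show that each phase produces a new anchor, which gives correctness. In Appendix~\ref{app:stage} we establish the two measures of progress within a stage. We count the queries in Appendix~\ref{app:count}.

\subsection{Preliminary Results}\label{app:prelim}
For ellipsoids $E=(z,B)$ and $E'=(z',B')$, define
\[
M=\big(B^{-1}B'^{\,2}B^{-1}\big)^{1/2},\qquad \Delta=B^{-1}(z'-z),\qquad \dist(E',E)=\max\{\|M-I\|,\|\Delta\|\}.
\]
We have $\det M=\det B'/\det B$. Moreover, $\|B'a\|=\|MBa\|$ and $\ip{a}{z'-z}=\ip{Ba}{\Delta}$ for every $a$. Hence every row $r$ satisfies
\begin{equation}\label{eq:close}
|\sigma_r(E')-\sigma_r(E)|\le\dist(E',E)\,\sigma_r(E),\qquad |s_r(E')-s_r(E)|\le\dist(E',E)\,\sigma_r(E).
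\end{equation}

\begin{lemma}\label{lem:divergence}
Let $E=(z,B)$ have a certificate $p$ in $\C$, with force $g$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item Every ellipsoid $E'$ satisfies
\[
-\Div{E'}{E}\le\sum_{\alpha\in\C}p_\alpha\Big(1-\frac{s_\alpha(E')}{s_\alpha(E)}+\ln\frac{\sigma_\alpha(E')}{\theta_\alpha s_\alpha(E)}\Big).
\]
\item If $E'$ satisfies $\C$ and $u=\dist(E',E)$, then $\Div{E'}{E}\ge u^2/(2+8u)\ge\min\{u,u^2\}/10$.
\item If $x$ has nonnegative slack in all rows of $\C$, then $\ip{g}{x-z}\le d$.
\end{enumerate}
\end{lemma}
\begin{proof}
All sums range over the support of $p$, where $\sigma_\alpha(E)=\theta_\alpha s_\alpha(E)$. On this support,
\[
\nu_\alpha\coloneqq\frac{s_\alpha(E')}{s_\alpha(E)}-1=-\theta_\alpha\ip{v_\alpha}{\Delta},
\qquad
\frac{\sigma_\alpha(E')}{\theta_\alpha s_\alpha(E)}=\|Mv_\alpha\|.
\]
By the definition of $g$, we have $\Div{E'}{E}=\sum_\alpha p_\alpha\nu_\alpha-\ln\det M$.

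(a) Jensen's inequality in an eigenbasis of $M$ gives $\ln\|Mv\|\ge v^\top(\ln M)v$ for unit vectors $v$. Therefore $\sum_\alpha p_\alpha\ln\|Mv_\alpha\|\ge\operatorname{tr}\ln M=\ln\det M$, and (a) follows. (This is a form of the determinant inequality behind the geometric Brascamp--Lieb inequality of \citet{Ball89}.)

(b) Since $E'$ satisfies $\C$, we have $0<\|Mv_\alpha\|\le1+\nu_\alpha$. We use the inequality $\nu-\ln(1+\nu)\ge\nu^2/(2+2|\nu|)$, valid for $\nu>-1$. Since $\theta_\alpha\in[1,4]$, we have $|\nu_\alpha|\le4\|\Delta\|$ and $\sum_\alpha p_\alpha\nu_\alpha^2\ge\|\Delta\|^2$. Part (a) thus gives
\[
\Div{E'}{E}\ge\sum_\alpha p_\alpha\big(\nu_\alpha-\ln(1+\nu_\alpha)\big)\ge\frac{\|\Delta\|^2}{2+8\|\Delta\|}.
\]
Furthermore, $1+\nu_\alpha\ge v_\alpha^\top Mv_\alpha$, so $\sum_\alpha p_\alpha\nu_\alpha\ge\operatorname{tr}M-d$. If $m_1,\dots,m_d$ are the eigenvalues of $M$, then
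\[
\Div{E'}{E}\ge\sum_{k=1}^d(m_k-1-\ln m_k)\ge\frac{\|M-I\|^2}{2+2\|M-I\|}.
\]
The two bounds together prove (b).

(c) We have $\ip{g}{x-z}=\sum_\alpha p_\alpha(1-s_\alpha(x)/s_\alpha(z))\le\sum_\alpha p_\alpha=d$.
\end{proof}

In the lemmas that follow, we fix an anchor with parameter $t$. We write $\rho_r=s_r(\bar z)$, which is positive for all rows under consideration. We denote by $\bar{\mathsf P}$ the polytope defined by the rows of $\bar\C$. It contains every feasible point.

\begin{lemma}\label{lem:anchor}
The point $\bar z$ is feasible, and $t(\ip c{\bar z}-\OPT)\le3d$. Moreover, $\ip{2tc+\lambda}{x-\bar z}\ge-5d$ for all $x\in\bar{\mathsf P}$.
\end{lemma}
\begin{proof}
Feasibility follows from (A1) and (A2). If $x\in\bar{\mathsf P}$ and $\ip cx\le\OPT$, then (A3) and Lemma~\ref{lem:divergence}(c) give
\[
t\ip{c}{\bar z-x}\le2d+\ip{\lambda}{x-\bar z}\le3d.
\]
Taking an optimal $x$ proves the first bound. By treating the cases $\ip cx\le\OPT$ and $\ip cx>\OPT$ separately, we obtain $t\ip{c}{x-\bar z}\ge t\chi(x)-3d$ for all $x\in\bar{\mathsf P}$. By (A3), we also have $\ip{tc+\lambda}{x-\bar z}\ge-2d-t\chi(x)/3$. The sum of these two inequalities proves the second bound.
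\end{proof}

\begin{lemma}\label{lem:kkt}
For every working set $\W$, program \eqref{eq:program} has an optimal solution. For every optimal solution $X=(E_0,\dots,E_J)$, there are certificates for $E_j$ in $\C_j(\W)$ whose forces $g_j$ satisfy
\begin{equation}\label{eq:stationary}
2tc+g_0+\frac1{2J}\sum_{j=1}^J(g_j-\lambda)=0.
\end{equation}
With these certificates, every configuration $X'=(E'_0,\dots,E'_J)$ satisfies
\begin{equation}\label{eq:decomposition}
\Phi(X')-\Phi(X)=\sum_{j=0}^J\omega_j\,\Div{E'_j}{E_j}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\sum_{j=0}^J\omega_j2^{-j}=3/2$. Hence, up to an additive constant,
\begin{equation}\label{eq:explicit}
\Phi(X)=\ip{2tc-\lambda/2}{z_0}-\sum_{j=0}^J\omega_j\ln\det B_j .
\end{equation}
The cube rows bound all variables, and $\Phi$ tends to infinity when some $B_j$ approaches a singular matrix. The choice $z_0=\bar z$, with all $B_j$ sufficiently small, is strictly feasible. Thus a minimizer exists, and the KKT conditions hold at every minimizer.

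Let $\pi_{j\alpha}\ge0$ be the multiplier of the inequality $\|B_ja_\alpha\|\le\theta_\alpha s_\alpha(z_j)$. Put $p_{j\alpha}=\pi_{j\alpha}\sigma_\alpha(E_j)/\omega_j$. By complementary slackness, these weights are supported on tight constraints. Let $v_{j\alpha}=B_ja_\alpha/\|B_ja_\alpha\|$ and $S_j=\sum_\alpha p_{j\alpha}v_{j\alpha}v_{j\alpha}^\top$. Stationarity in the symmetric matrix $B_j$ reads
\[
(S_j-I)B_j^{-1}+B_j^{-1}(S_j-I)=0.
\]
In an eigenbasis of $B_j$, each entry on the left is a positive multiple of the corresponding entry of $S_j-I$. Hence $S_j=I$, and the weights form a certificate.

We have $\pi_{j\alpha}\theta_\alpha=\omega_jp_{j\alpha}/s_\alpha(E_j)$ for all $\alpha$. Stationarity in $z_0$ therefore reads $2tc-\lambda/2+\sum_{j=0}^J\omega_j2^{-j}g_j=0$, which is \eqref{eq:stationary}. Substituting this identity into \eqref{eq:explicit}, and using $z'_j-z_j=2^{-j}(z'_0-z_0)$, gives \eqref{eq:decomposition}.
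\end{proof}

\begin{lemma}\label{lem:range}
For every working set $\W$, we have $-5d\le\val(\W)\le d$. Moreover, the ellipsoids of $X(\W)$ satisfy $\sigma_r(E_j)\le e^{2J}\rho_r$ for every scale $j$ and every row $r$ of every example.
\end{lemma}
\begin{proof}
By (A2), the configuration with $E_0=(\bar z,\bar B/2)$ and $E_j=\bar E$ for $j\ge1$ satisfies all constraints of \eqref{eq:program}. Its value is $d\ln2\le d$.

Now consider $X(\W)$. Every $E_j$ satisfies $\bar\C$. Hence $z_0\in\bar{\mathsf P}$, and $\Div{E_j}{\bar E}\ge0$ by Lemma~\ref{lem:divergence}(b). Lemma~\ref{lem:anchor} gives $\val(\W)\ge-5d$, and also $\sum_j\omega_j\Div{E_j}{\bar E}\le6d$. Since $\omega_j\ge1/J$, Lemma~\ref{lem:divergence}(b) yields $\dist(E_j,\bar E)\le60dJ$. By \eqref{eq:close} and (A2),
\[
\sigma_r(E_j)\le2(1+60dJ)\rho_r\le J4^J\rho_r\le e^{2J}\rho_r.\qedhere
\]
\end{proof}

\subsection{Each Phase Produces an Anchor}\label{app:phase}
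\begin{lemma}\label{lem:phase}
Suppose that $X(\W)$ has no violator in stage $0$. Then $E_0$, with the family $\C_0(\W)$ and the certificate of Lemma~\ref{lem:kkt}, is an anchor with parameter $2t$.
\end{lemma}
\begin{proof}
Property (A1) is immediate. Property (A2) holds because there is no violator and $e^{\delta/4}\theta_0\le2$.

For (A3), let $x$ have nonnegative slack in all rows of $\C_0(\W)$. For $j\ge1$, define
\[
E'_j=\big(\bar z+2^{-j}(x-\bar z),\ (1-2^{-j})\bar B\big).
\]
The ellipsoid $\bar E$ satisfies $\C_j(\W)$, and each row $r$ of this family has $s_r(E'_j)\ge(1-2^{-j})\rho_r$. Hence $E'_j$ satisfies $\C_j(\W)$ as well. Two applications of Lemma~\ref{lem:divergence}(b) give
\[
0\le\Div{E'_j}{E_j}+\Div{E_j}{\bar E}=-d\ln(1-2^{-j})-2^{-j}\ip{g_j}{x-z_0}-2^{-j}\ip{\lambda}{z_0-\bar z}.
\]
Since $-2^j\ln(1-2^{-j})\le2$, we get $\ip{g_j-\lambda}{x-z_0}\le2d+\ip{\lambda}{\bar z-x}$. Therefore,
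\begin{align*}
\ip{2tc+g_0}{z_0-x}&=\frac1{2J}\sum_{j=1}^J\ip{g_j-\lambda}{x-z_0}&&\text{(by \eqref{eq:stationary})}\\
&\le d+\tfrac12\ip{\lambda}{\bar z-x}\\
&\le2d+\tfrac t6\chi(x)+\tfrac t2\ip{c}{x-\bar z}&&\text{(by (A3))}\\
&\le2d+\tfrac{2t}3\chi(x).&&\text{(since $\ip c{\bar z}\ge\OPT$)}
\end{align*}
This is (A3) with parameter $2t$ and force $g_0$.
\end{proof}

\subsection{Progress Within a Stage}\label{app:stage}
Fix a stage $h$, and let $\W_0$ be the working set at its start. Define $\All(\theta)=\{(i,\theta):i\in[n]\}$ and
\[
\W^*=\W_0\cup\All(\theta_h),\qquad \W^\circ=\W_0\cup\All(\theta_{h+1}),\qquad G_h=6d\,2^{h-J}.
\]
Throughout the stage we have $\W_0\subseteq\W\subseteq\W^*$. Since $\theta_{h+1}<\theta_h$, it follows that
\begin{equation}\label{eq:chain}
\val(\W_0)\le\val(\W)\le\val(\W^*)\le\val(\W^\circ).
\end{equation}
We say that the stage \emph{starts well} if $\val(\W^\circ)-\val(\W_0)\le G_h$. It \emph{ends well} if its final working set satisfies $\val(\W^*)-\val(\W)\le G_h/2$. Stage $J$ starts well by Lemma~\ref{lem:range}. If stage $h$ ends well, then stage $h-1$ starts well, because $\W\cup\All(\theta_h)=\W^*$.

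The first lemma shows that the potential increases in proportion to the size of a violation.

\begin{lemma}\label{lem:progress}
If $i$ is a violator of depth $\ell$, then $\val(\W\cup\{(i,\theta_h)\})\ge\val(\W)+2^\ell/(C_0J^3)$, where $C_0=3\cdot10^5$.
\end{lemma}
\begin{proof}
Let $X$ and $X'$ be the optimal solutions before and after the insertion. Put $u=\dist(E'_\ell,E_\ell)$ and $\theta=\kappa_\ell\theta_h\le4$. Let $r$ be a row of $i$ that witnesses the violation of scale $\ell$, and write $\sigma=\sigma_r(E_\ell)$. Since $E'_\ell$ satisfies $(r,\theta)$, inequality \eqref{eq:close} gives
\[
(1-u)\sigma\le\sigma_r(E'_\ell)\le\theta s_r(E'_\ell)\le\theta s_r(E_\ell)+4u\sigma<(e^{-\delta/4}+4u)\sigma.
\]
Hence $u\ge(1-e^{-\delta/4})/5\ge\delta/40=1/(120J)$.

Each $E'_j$ satisfies $\C_j(\W)$, so every term in \eqref{eq:decomposition} is nonnegative. By Lemma~\ref{lem:divergence}(b), the term of scale $\ell$ is at least $\omega_\ell/(10\cdot120^2J^2)$. The claim follows from $\omega_\ell\ge2^\ell/(2J)$.
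\end{proof}

The second lemma shows that, as long as the potential is far from its target, the violators carry a large share of a fixed weight.

\begin{lemma}\label{lem:capture}
Suppose that the stage starts well. There are weights $q_1,\dots,q_n\ge0$, fixed at the start of the stage, such that $\sum_iq_i\le7dJ$ and the following holds. Let $\W_0\subseteq\W\subseteq\W^*$, and suppose that $X(\W)$ has no violator of depth $J$. Then
\[
\val(\W^*)-\val(\W)\le\frac{G_h}4+\sum_{i\in\V_0}2^{\ell(i)}q_i .
\]
\end{lemma}
\begin{proof}
Let $X^*=X(\W^*)$, with certificates $p^*_{j\alpha}$ and forces $g^*_j$, and put $s^*_{j\alpha}=s_\alpha(E^*_j)$. The family $\C_j(\W^*)$ consists of the \emph{old} constraints $\C_j(\W_0)$ and, for each $i$, a family $\mathcal N_{ij}$ of \emph{new} constraints that come from the pair $(i,\theta_h)$. Writing $\rho_\alpha=s_\alpha(\bar z)$, we define
\[
q_i=2\sum_{j=0}^J\omega_j2^{-j}\sum_{\alpha\in\mathcal N_{ij}}p^*_{j\alpha}\Big(J+\frac{\rho_\alpha}{s^*_{j\alpha}}\Big).
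\]

\emph{Step 1: the total weight.} The point $z^*_0$ is feasible. Hence $s^*_{j\alpha}\ge\rho_\alpha/2$ for $j\ge1$, and $\sum_\alpha p^*_{j\alpha}\rho_\alpha/s^*_{j\alpha}\le2d$ at these scales. For $j\ge1$, the ellipsoid $\bar E$ satisfies $\C_j(\W^*)$. Lemma~\ref{lem:divergence}(b) then gives
\[
0\le\Div{\bar E}{E^*_j}+\Div{E^*_j}{\bar E}=2^{-j}\ip{g^*_j-\lambda}{z^*_0-\bar z}.
\]
Combining this with \eqref{eq:stationary} and Lemma~\ref{lem:anchor}, we obtain
\[
\sum_\alpha p^*_{0\alpha}\frac{\rho_\alpha}{s^*_{0\alpha}}=d+\ip{g^*_0}{z^*_0-\bar z}\le d+2t\ip{c}{\bar z-z^*_0}\le7d.
\]
Since $\sum_{j\ge1}\omega_j2^{-j}=1/2$ and $J\ge4$, we conclude that $\sum_iq_i\le2(\tfrac32dJ+7d+d)\le7dJ$.

\emph{Step 2: a bound on the gap.} For any configuration $X$, identity \eqref{eq:decomposition} and Lemma~\ref{lem:divergence}(a) give
\begin{equation}\label{eq:dual}
\val(\W^*)-\Phi(X)\le\sum_{j=0}^J\omega_j\sum_{\alpha}p^*_{j\alpha}\beta_{j\alpha},
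\qquad
\beta_{j\alpha}=1-\frac{s_\alpha(E_j)}{s^*_{j\alpha}}+\ln\frac{\sigma_\alpha(E_j)}{\theta_\alpha s^*_{j\alpha}}.
\end{equation}
Because $1-u+\ln u\le0$ for $u>0$, we have, for every real $\tau$,
\begin{equation}\label{eq:mild}
\sigma_\alpha(E_j)\le e^{\tau}\theta_\alpha s_\alpha(E_j)\quad\Longrightarrow\quad\beta_{j\alpha}\le\tau.
\end{equation}

\emph{Step 3: the mass of the new constraints.} Let $\mu=\sum_j\omega_j\sum_i\sum_{\alpha\in\mathcal N_{ij}}p^*_{j\alpha}$. We apply \eqref{eq:dual} to $X(\W^\circ)$. Implication \eqref{eq:mild} applies with $\tau=0$ to old constraints, and with $\tau=-\delta$ to new constraints. Hence $\val(\W^*)-\val(\W^\circ)\le-\delta\mu$. The stage starts well, so \eqref{eq:chain} gives $\mu\le G_h/\delta$.

\emph{Step 4: the contribution of the violators.} We now apply \eqref{eq:dual} to $X(\W)$. Old constraints have $\beta_{j\alpha}\le0$. Let $\alpha\in\mathcal N_{ij}$. If $i$ is not a violator, or if $j>\ell(i)$, then $\beta_{j\alpha}\le\delta/4$ by \eqref{eq:mild}. Together, these constraints contribute at most $\delta\mu/4\le G_h/4$.

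It remains to treat a violator $i$ and a scale $j\le\ell$, where $\ell=\ell(i)<J$. Example $i$ does not violate scale $\ell+1$, so $s_\alpha(z_{\ell+1})>0$. Since slacks are affine,
\[
\rho_\alpha-s_\alpha(z_j)=2^{\ell+1-j}\big(\rho_\alpha-s_\alpha(z_{\ell+1})\big)\le2^{\ell+1-j}\rho_\alpha .
\]
By Lemma~\ref{lem:range} and $\theta_\alpha\ge1$, the logarithm in $\beta_{j\alpha}$ is at most $2J+\ln(\rho_\alpha/s^*_{j\alpha})\le2J+\rho_\alpha/s^*_{j\alpha}-1$. Therefore,
\[
\beta_{j\alpha}\le2J+\frac{\rho_\alpha-s_\alpha(z_j)}{s^*_{j\alpha}}\le2^{\ell+1-j}\Big(J+\frac{\rho_\alpha}{s^*_{j\alpha}}\Big).
\]
Thus the constraints of example $i$ at scales $j\le\ell$ contribute at most $2^{\ell}q_i$ to \eqref{eq:dual}.
\end{proof}

We say that a call $\probe(\V,m)$ \emph{errs} if it returns ``none'' although $|\V|\ge m$. In the \emph{ideal execution} of Algorithm~\ref{alg}, each erring answer is replaced by an element of $\V$. The real and the ideal execution coincide unless some call errs. In the ideal execution, every sweep starts with $|\V_\ell|<4^{h-\ell}$ for all $\ell\le h$. In particular, $\V_h=\emptyset$, and \collect{} returns all of $\V_k$.

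\begin{lemma}\label{lem:stage}
In the ideal execution, a stage that starts well also ends well with probability at least $1-1/(20L(J+1))$.
\end{lemma}\begin{proof}
Call a sweep \emph{early} if $\val(\W^*)-\val(\W)>G_h/2$ just before it. At that moment all violators have depth less than $h\le J$, and violator $i$ is collected with probability $2^{\ell(i)-h}$. By Lemma~\ref{lem:capture}, conditionally on the past, an early sweep collects an expected $q$-weight of at least
\[
2^{-h}G_h/4=\tfrac32\,d\,2^{-J}.
\]
A collected example is never again a violator in the same stage. Hence the total collected weight is at most $7dJ$. From any point in the stage, the expected number of further early sweeps is therefore at most $5J2^J$.

By Markov's inequality, a block of $10J2^J$ consecutive sweeps consists only of early sweeps with conditional probability at most $1/2$. If the stage does not end well, then all $K$ sweeps are early. The claim follows from the choice of $K$.
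\end{proof}

\subsection{Counting the Queries}\label{app:count}
\begin{proof}[Proof of Theorem~\ref{thm:normal}]
If $n<d$, we read all examples with $n\le\sqrt{nd}$ queries. Assume that $n\ge d$, and put $\Lambda=\log_2(2dL)$. Then $J=O(\Lambda)$ and $K=O(\Lambda^2\sqrt d)$. We first analyze the ideal execution.

\emph{Correctness.} The initial ellipsoid is an anchor with $\lambda=0$ and $t=d$. Indeed, (A2) is the assumption $\|a_r\|\le2b_r$, and (A3) follows from $\|c\|_1\le1$. In stage $0$, thinning ends with $\V_0=\emptyset$, and the working set does not change afterwards. By Lemma~\ref{lem:phase}, each phase ends with an anchor. By Lemma~\ref{lem:anchor}, the output is feasible and has error at most $3\cdot2^{-L}\le\varepsilon$.

\emph{Errors of the probes.} Divide the While-loop into \emph{passes}. A pass starts at $\ell=0$ and ends with an insertion or with an exit from the loop. By Lemmas~\ref{lem:range} and~\ref{lem:progress}, at most $6C_0J^3d$ passes of a phase end with an insertion. The total number of probes is thus at most
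\[
P=L(J+1)\big(6C_0J^3d+(J+1)K\big).
\]
We run \probe{} with $\eta=1/(20P)$, so that $\log(1/\eta)=O(\Lambda)$. The probability that some probe errs is at most $1/20$.

\emph{Cost of a stage.} Consider a stage $h$ that starts well. A pass that probes $\V_\ell$ either exits the loop, which happens $K$ times, or inserts a violator of depth at least $\ell$. By \eqref{eq:chain} and Lemma~\ref{lem:progress}, there are at most $C_0J^3G_h2^{-\ell}$ such insertions. Since $4^{h-\ell}\le1024n$, a probe of $\V_\ell$ costs $O(\Lambda2^{\ell-h}\sqrt n)$ queries. Using $G_h2^{-h}\le\sqrt d$, the cost of thinning is at most
\[
\sum_{\ell=0}^h\big(K+C_0J^3G_h2^{-\ell}\big)\cdot O\big(\Lambda2^{\ell-h}\sqrt n\big)
=O\big(\Lambda\sqrt n\,(K+J^4\sqrt d)\big)=O\big(\Lambda^5\sqrt{nd}\big).
\]
A sweep uses the value $k$ with probability at most $2^{k-h}$, and it then costs $O(2^{h-k}\sqrt n)$ queries. The expected cost of all $K$ sweeps is $O(KJ\sqrt n)=O(\Lambda^3\sqrt{nd})$.

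\emph{Conclusion.} There are $L(J+1)$ stages. By Lemma~\ref{lem:stage}, all of them start well with probability at least $19/20$. The expected number of queries made in stages that start well is at most some $Q_0=O(L\Lambda^6\sqrt{nd})$. We stop the real algorithm after $10Q_0$ queries. By Markov's inequality and a union bound, it fails with probability at most $1/20+1/20+1/10<1/3$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:applications}}\label{app:reduction}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $F=\max_if_i$, and let $F^*\in[-2,1]$ be its minimum over the unit ball. Define
\[
\tilde f_i(w)=f_i(w)+(\|w\|-1)_+,\qquad \tilde F=\max_i\tilde f_i .
\]
Each $\tilde f_i$ is convex and $2$-Lipschitz. If $w'$ is the projection of $w$ onto the unit ball, then $F(w')\le\tilde F(w)$. In particular, the minimum of $\tilde F$ over $[-1,1]^d$ equals $F^*$.

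Fix a finite $(\varepsilon/8)$-net of $[-1,1]^d$. At each point of the net, take a supporting affine function $b+\ip aw$ of $\tilde f_i$. It satisfies $\|a\|\le2$ and $b\le\tilde f_i(0)\le1$. Let $\hat F$ be the maximum of these functions over the net and over $i$. On the cube we have $\tilde F-\varepsilon/2\le\hat F\le\tilde F$.

We now minimize $\zeta$ over $(w,\zeta)\in[-1,1]^{d+1}$, where example $i$ contributes one inequality
\[
\ip aw-9\zeta\le6-b
\]
for each of its affine functions. This problem is in normal form, because $\|(a,-9)\|\le\sqrt{85}\le2(6-b)$. The minimum of $\hat F$ over the cube lies in $[-3,15]$, so it equals $6+9\,\OPT$. It is also at most $F^*$.

We apply Theorem~\ref{thm:normal} in dimension $d+1$ with accuracy $\varepsilon/18$. The resulting point $(w,\zeta)$ satisfies
\[
\tilde F(w)\le\hat F(w)+\varepsilon/2\le6+9\zeta+\varepsilon/2\le F^*+\varepsilon.
\]
We return the projection of $w$ onto the unit ball.
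\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:applications}]
For classification, apply Theorem~\ref{thm:upper} with $\varepsilon=\gamma/2$.

For a linear program with optimal value $v^*$, apply it with accuracy $\varepsilon^2/6$ to the losses
\[
f_i(w)=\tfrac\varepsilon6\ip cw+\tfrac12\big(\ip{a_i}{w}-b_i\big)_+ .
\]
The output satisfies $\tfrac\varepsilon3\ip cw+\max_i(\ip{a_i}{w}-b_i)_+\le\tfrac\varepsilon3v^*+\tfrac{\varepsilon^2}3$. Hence $\ip cw\le v^*+\varepsilon$. Since $v^*-\ip cw\le2$, every violation is at most $\varepsilon$.

Finally, one example query can be simulated with $O(d)$ entry queries.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The construction adapts the layered search instances of \citet{vAGGdW20} to classification. We use the following form of the adversary method.

\begin{theorem}[\citet{Amb02}]\label{thm:ambainis}
Let $R$ be a relation between the $0$-inputs and the $1$-inputs of a partial Boolean function, in which every input has at least $m\ge1$ partners. Let $l_{x,e}$ be the number of partners of $x$ that differ from $x$ at position $e$. Let $l_{\max}$ be the maximum of $l_{x,e}\,l_{x',e}$ over $(x,x')\in R$ and positions $e$ with $x_e\ne x'_e$. Then every bounded-error quantum algorithm for the function makes $\Omega(m/\sqrt{l_{\max}})$ queries.
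\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k$ be the largest even integer with $2k+1\le d$, and put $N=\lfloor(n-2k)/(2k)\rfloor\ge1$. Then $k=\Theta(d)$ and $N=\Theta(n/d)$. We use distinct coordinate vectors $e_0,e_1,\dots,e_k,e'_1,\dots,e'_k$. All labels are $+1$, and the feature vectors are the following vectors divided by $\sqrt d$.
\begin{itemize}[itemsep=0pt,topsep=0pt]
\item There are $2k$ fixed vectors $\pm(e'_l-e_0)+e_0/(4k)$, for $l\in[k]$.
\item For each group $j\in[k]$ and each sign $s\in\{\pm1\}$, there are $N$ vectors of the form
\[
se_j-e_0/2+\textstyle\sum_{l=1}^ku_le'_l,\qquad u\in\{\pm1\}^k .
\]
The strings $u$ are the unknown part of the input. In each group, exactly one of the $2N$ vectors is \emph{special}, with $\sum_lu_l=0$. The others have $\sum_lu_l=2$.
\item All remaining vectors equal $e_0$.
\end{itemize}
Let $s_j$ be the sign of the special vector in group $j$. The vector $e_0+\sum_js_je_j+\sum_le'_l$ has inner product at least $1/(4k)$ with each vector in the list. All vectors involved have norm at most $\sqrt d$. Hence the margin is at least $1/(4kd)\ge1/(2d^2)$.

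Let $w$ be consistent with the data. The fixed vectors force $w_0>0$ and $|w'_l-w_0|<w_0/(4k)$ for all $l$. For a special vector, this gives $\sum_lu_lw'_l<w_0/4$, and therefore $s_jw_j>0$. Thus $w$ determines the Boolean function $\prod_js_j$.

We relate two inputs if one arises from the other as follows. Choose a group and change one entry of $u$ from $-1$ to $+1$ in its special vector. Then choose a vector of the opposite sign in the same group, and change one entry of $u$ from $+1$ to $-1$. This relation is symmetric, and it flips $\prod_js_j$.

Every input has $m=kN\frac k2(\frac k2+1)$ partners. A position where two partners differ lies in a special vector of one of them, and in an ordinary vector of the other. The corresponding counts are $N(\frac k2+1)$ and $\frac k2$, so $l_{\max}=N\frac k2(\frac k2+1)$. Theorem~\ref{thm:ambainis} gives a lower bound of $\Omega(k^2\sqrt N)=\Omega(d^{3/2}\sqrt n)$ entry queries. Since an example query can be simulated with $O(d)$ entry queries, $\Omega(\sqrt{nd})$ example queries are necessary.
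\end{proof}

\end{document}
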